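# Distributed Global Optimal Control of Nonlinear Multi-Agent Systems with Consensus Cost: Sharp Round Complexity and a Dichotomy in the Agent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication nonlinear control-affine agents with private dynamics need in order to approach the global minimum of a finite-horizon quadratic consensus cost. For scalar agents operating in a bounded range, the optimal cost decomposes exactly into one-dimensional Hamilton–Jacobi–Bellman problems linked by prices. This yields a distributed algorithm that uses one shared random number. For bounded weighted degrees, its expected excess cost per agent after $K$ rounds is $O(1/K)$, whatever the number $N$ of agents. No convexity, weak coupling or smooth value function is assumed. For bounded agents on connected graphs of degree at most three, and $K$ at most a small multiple of $N$, the best worst-case excess is of order $1/K$ in dimension one and $\min\{1,\log(N/K)/K\}$ in every higher dimension. Computation has the same threshold. For bounded agents with uniformly regular data, the scalar problem admits a fully polynomial approximation scheme. For planar bilinear agents, approximating the optimal cost within a fixed error per agent is NP-hard. Both obstructions also occur for unicycles with suitable private weights.

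## 1 Introduction

Cooperating vehicles or plants often have a common objective, while each knows only its own model. If the models are nonlinear, the joint optimal control problem is generally nonconvex, and its Hamilton–Jacobi–Bellman (HJB) equation lives in the state space of the whole network. It is then unclear whether communication between neighbors can lead to the global optimum at a price that scales with the network.

Li, Yang, Zhang, Li and Xu [1] posed this question for control-affine agents with private dynamics and a quadratic cost adapted to the graph. They proposed to combine consensus with value iteration and illustrated the method on unmanned ground vehicles (UGVs). Their analysis assumes a continuously differentiable HJB solution and gives no rate. Each agent also works with an equation in all the state variables of the network.

Related work covers several other settings. [2] studied the limits of design with partial model information for linear systems. [3] proved that truncating a networked linear quadratic regulator causes a loss that decays exponentially with the radius. [4] obtained exponential decay of sensitivity near regular local solutions of nonlinear programs. [5] built separable approximations of value functions by assuming such decay. [6] derived distributed consensus protocols for nonlinear agents from forward–backward optimality equations. These results do not cover global optimality when several maneuvers compete. In that situation a small change at one agent can switch the best maneuver of distant agents.

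This paper answers the question of [1] for consensus costs with private regulation and input weights. The answer depends on the dimension $n$ of a single agent.

1. For $n=1$ and a bounded operating range, we give an algorithm in which each agent solves only one-dimensional problems involving its own model. Its expected excess cost per agent is $O(1/K)$ after $K$ rounds, uniformly over the dynamics and the network size (Theorem 1). With bounded data, the range restriction can be removed at the cost of a factor $\log^2K$ (Theorem 2).
2. For bounded agents on connected graphs of degree at most three, we find the order of the best worst-case excess over all $K$-round controllers, for $K\le cN$. It is $1/K$ for $n=1$ and $\min\{1,\log(N/K)/K\}$ for $n\ge2$ (Theorem 4).
3. For bounded agents with uniformly regular data, the scalar problem can be approximated in polynomial time. The planar problem cannot, unless P = NP (Theorems 2 and 5).
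4. Both lower bounds for $n\ge2$ hold for the UGV model of [1], with suitable private weights (Theorem 6).

Several tools come from other fields. Convexification of scalar problems by level sets is due to [7,8]. Its general submodular form, including the link between quadratic regularization and a family of tilted problems, is in [9]. [10] showed that occupation measure relaxations of variational problems are exact for one scalar unknown and can fail for several. Our price update is Nesterov's smoothing scheme [11] with inexact evaluations [12]. [13] related constant-time algorithms for finite constraint satisfaction problems to linear relaxations, and [14] proved a logarithmic round bound for a cut problem without shared randomness. We also use the random partition of [15] and the comparison of planted and random parity constraints from [16]. To our knowledge, the dichotomy for control systems, its matching rates and the results for unicycles are new.

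Section 2 states the problem and Section 3 prepares the decomposition. Section 4 contains the algorithm and the main theorems. Section 5 treats UGVs. The longer proofs are in the appendices.

*Notation.* A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an $L^2$ norm, and $a_+=\max\{a,0\}$. The undirected graph $\mathcal G$ has $N$ vertices, edge set $\mathcal E$, weights $a_{ij}>0$, neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. The number $d>0$ bounds every weighted degree $\sum_j a_{ij}$. Graph distances count edges. The positive constants $c,C$ may change from line to line.

## 2 Problem formulation

Agent $i$ obeys

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i(0)=x_{i0},\qquad t\in[0,T],\tag{1}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $f_i,g_i$ are continuously differentiable. The global cost is

$$J(u)=\frac12\int_0^T(x'Qx+u'Ru)\,dt,\qquad Q=\mathcal L\otimes I_n+\operatorname{diag}\{P_i\},\quad R=\operatorname{diag}\{R_i\},\tag{2}$$

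with $P_i\succeq0$ and $R_i\succ0$. Thus $J(u)=\sum_iF_i(u_i)+\mathcal C(x)$, where the private costs and the coupling are

$$F_i(u_i)=\frac12\int_0^T(x_i'P_ix_i+u_i'R_iu_i)\,dt,\qquad \mathcal C(x)=\frac12\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|^2 .$$

An input in $L^2$ is *admissible* if (1) has a solution on $[0,T]$. It is *$B$-admissible* if also $|x_i(t)|\le B$ throughout. We assume that each agent has an admissible input. The infima of $J$ over these two classes are $J^*$ and $J_B^*$. An agent is *confined* if every $L^2$ input is $1$-admissible.

**Information Structure.** The graph, its weights and $T$ are public. The private information of agent $i$ is $\mathcal I_i=\{x_{i0},f_i,g_i,P_i,R_i\}$. After $K$ exchanges with neighbors, agent $i$ can know at most

$$\mathcal S_i^K=\bigcup_{\operatorname{dist}(i,j)\le K}\mathcal I_j .$$

A *$K$-round controller* chooses each admissible input $u_i$ as a function of $\mathcal S_i^K$, the public data and a random seed. The seed is common to all agents and independent of the private data.

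**Problem 1.** Find $K$-round controllers that make $(\mathbb EJ-J^*)/N$ small, and determine how small it can be made.

To measure the worst case, set $T=1$ and define

$$\mathcal R_n(N,K)=\sup_{\mathcal G}\ \inf_{K\text{-round controllers}}\ \sup_{\mathcal I_1,\dots,\mathcal I_N}\frac{\mathbb EJ-J^*}{N}.\tag{3}$$

Here $\mathcal G$ ranges over connected graphs on $N$ vertices with unit weights and degree at most three. The agents range over confined agents of dimension $n$.

**Remark 1.** The definition restricts neither computation nor message size. It includes feedback schemes with $K$ exchanges in total, made before or during operation. It excludes continuous observation of neighbors without delay, through which information could be relayed arbitrarily far.

## 3 Preliminaries on the global optimal controller

We first record a standard compactness property.

**Lemma 1.** Let admissible inputs be bounded in $L^2$ and have uniformly bounded trajectories. Then a subsequence converges weakly to an admissible input, and its trajectories converge uniformly to the trajectory of that input. The costs $F_i$ and $J$ are lower semicontinuous along this subsequence.

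*Proof.* The derivatives of the trajectories are bounded in $L^2$, so the Arzelà–Ascoli theorem applies. Weak convergence of the inputs and uniform convergence of the states allow passage to the limit in the integral form of (1). The state costs converge, and the input costs are weakly lower semicontinuous. ∎

For the rest of this section let $n=1$ and fix $B>0$. For a path $x$ put $\chi_x(t,z)=\mathbf 1\{x(t)>z\}$, where $|z|\le B$.

A *mixture* $\mu_i$ is a finite list of $B$-admissible pairs $(u^l,x^l)$ of agent $i$, with positive weights $\mu^l$ summing to one. Its cost and its profile are

$$F_i(\mu_i)=\sum_l\mu^lF_i(u^l),\qquad w_i=\sum_l\mu^l\chi_{x^l}.$$

Given $\theta\in[0,1)$, we *sort* the mixture as follows. At each time $t$, list the indices in decreasing order of $x^l(t)$, breaking ties by index. Let $l(t,\theta)$ be the first index at which the accumulated weight exceeds $\theta$, and put

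$$x_i^\theta(t)=x^{l(t,\theta)}(t),\qquad u_i^\theta(t)=u^{l(t,\theta)}(t).\tag{4}$$

**Lemma 2.** The input $u_i^\theta$ is $B$-admissible with trajectory $x_i^\theta$, and

$$\chi_{x_i^\theta}=\mathbf 1\{w_i>\theta\},\qquad \int_0^1F_i(u_i^\theta)\,d\theta=F_i(\mu_i).$$

*Proof.* We have

$$x_i^\theta=\max_{I:\ \sum_{l\in I}\mu^l>\theta}\ \min_{l\in I}x^l.\tag{5}$$

This proves the first identity and shows that $x_i^\theta$ is absolutely continuous and starts at $x_{i0}$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence (4) satisfies (1). For each $t$, the set $\{\theta:l(t,\theta)=l\}$ has measure $\mu^l$, which gives the second identity. ∎

We next express the coupling through prices. Let $\mathcal P$ be the set of families of measurable functions

$$p_{ij}(t,\xi,z)\in[0,1],\qquad -B\le z\le\xi\le B,$$

indexed by ordered pairs of neighbors. Use the inner product $\langle p,q\rangle=\sum_{(i,j)}a_{ij}\int p_{ij}q_{ij}$, and define

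$$(Dw)_{ij}(t,\xi,z)=w_i(t,\xi)-w_j(t,z).$$

The price faced by agent $i$ is

$$\pi_i^p(t,x)=\sum_{j\in\mathcal N_i}a_{ij}\int_{-B}^x\Big[\int_{-B}^{\xi}p_{ij}(t,\xi,z)\,dz-\int_\xi^Bp_{ji}(t,z,\xi)\,dz\Big]d\xi .\tag{6}$$

It is $2Bd$-Lipschitz in $x$. With $\chi_x=(\chi_{x_i})_i$, Fubini's theorem gives

$$\langle p,D\chi_x\rangle=\sum_i\int_0^T\pi_i^p(t,x_i(t))\,dt.\tag{7}$$

**Lemma 3.** For $B$-admissible trajectories, $\mathcal C(x)=\max_{p\in\mathcal P}\langle p,D\chi_x\rangle$. Moreover, let $\mu=(\mu_i)$ be mixtures with profiles $w^\mu=(w_i)$ and total cost $F(\mu)=\sum_iF_i(\mu_i)$. If all agents sort with the same $\theta$, then

$$\int_0^1J(u^\theta)\,d\theta=F(\mu)+\max_{p\in\mathcal P}\langle p,Dw^\mu\rangle .\tag{8}$$

*Proof.* For any $w$, the maximum equals $\langle1,(Dw)_+\rangle$. The function $(D\chi_x)_{ij}$ is positive exactly on the triangle $x_j(t)\le z\le\xi<x_i(t)$. There it equals one, and the triangle has area $\frac12(x_i(t)-x_j(t))_+^2$. This proves the first claim. The second follows from Lemma 2 and the identity

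$$\int_0^1\big(\mathbf 1\{a>\theta\}-\mathbf 1\{b>\theta\}\big)_+d\theta=(a-b)_+,\qquad a,b\in[0,1].\qquad ∎$$

## 4 Main result

### 4.1 A distributed algorithm for scalar agents

For $p\in\mathcal P$ and $h\in\mathbb R$, consider the single-agent problem

$$V_i^{p,h}=\inf_{u_i\ B\text{-admissible}}\Big\{F_i(u_i)+\int_0^T\big[\pi_i^p(t,x_i)+hx_i\big]dt\Big\}.\tag{9}$$

Its HJB equation, with state constraint $|x|\le B$, is one-dimensional:

$$\partial_tV+f_i\,\partial_xV-\tfrac12g_iR_i^{-1}g_i'(\partial_xV)^2+\tfrac12P_ix^2+\pi_i^p+hx=0,\qquad V(T,\cdot)=0 .$$

Only definition (9) is used below, so no regularity of $V$ is needed.

Fix the number $K$ of rounds and a tolerance $\zeta>0$. Put

$$S=\lceil\sqrt K\rceil,\qquad \eta=\frac{4Bd}{K},\qquad \theta_s=\frac{s-1/2}{S},\qquad A_k=\frac{k(k+1)}2 .$$

Starting from $p^0=v^0=0$, we iterate

$$q^k=\frac{A_{k-1}p^{k-1}+kv^{k-1}}{A_k},\tag{10}$$

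$$v^k=\operatorname{clip}_{[0,1]}\Big(\frac1{4K}\sum_{l=1}^kl\,D\hat w^l\Big),\qquad p^k=\frac{A_{k-1}p^{k-1}+kv^k}{A_k}.\tag{11}$$

The clipping is pointwise, and the profiles $\hat w^k$ are produced as follows.

> **Algorithm 1** (agent $i$)
>
> **Input:** $\mathcal I_i$, the parameters $B,d,K,\zeta$, and a shared number $\theta$, uniform on $[0,1)$.
>
> 1. For $k=1,\dots,K$:
>    - (a) Compute $q^k_{ij}$ and $q^k_{ji}$ for $j\in\mathcal N_i$ by (10).
>    - (b) For $s=1,\dots,S$, find a pair $(u^k_{i,s},x^k_{i,s})$ that solves (9) within $\zeta$, with $p=q^k$ and $h=\eta\theta_s$.
>    - (c) Send the neighbors *reports* $y^k_{i,s}:[0,T]\to[-B,B]$ satisfying $\sup_t|y^k_{i,s}-x^k_{i,s}|\le\zeta/(2BdT)$.
>    - (d) Set $\hat w_j^k=\frac1S\sum_s\chi_{y^k_{j,s}}$ for $j\in\mathcal N_i\cup\{i\}$. Update $v^k$ and $p^k$ on the incident edges by (11).
> 2. Give the pair $(u^k_{i,s},x^k_{i,s})$ the weight $k/(A_KS)$, and sort these $KS$ pairs by (4).
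>
> **Output:** $u_i^\theta$.

Both ends of an edge compute the same edge variables from the same reports. Algorithm 1 is therefore a $K$-round controller.

**Theorem 1.** Let $n=1$, and suppose that every agent has a $B$-admissible input. Then Algorithm 1 satisfies

$$J_B^*\le\mathbb EJ(u^\theta)\le\sum_iV_i^{p^K,0}+N\varepsilon_K\le J_B^*+N\varepsilon_K,\qquad \varepsilon_K=\frac{14B^2dT}{K}+4K\zeta .\tag{12}$$

In particular, the decomposition into single-agent problems is exact:

$$J_B^*=\sup_{p\in\mathcal P}\ \sum_{i=1}^NV_i^{p,0}.\tag{13}$$

*Proof.* See Appendix A. ∎

With $\zeta=K^{-2}$, the excess per agent is $O(1/K)$. The bound involves neither $N$ nor the private data. The next theorem removes the operating range, gives convergence of the controller itself, and bounds the computation.

**Theorem 2.** Let $n=1$ and $\zeta=K^{-2}$.

(a) Suppose that $|x_{i0}|\le M$, and that $|f_i|\le M$ and $g_iR_i^{-1}g_i'\le M^2$ on $\mathbb R$. There are constants $C_0,C$, depending only on $M,d,T$, such that Algorithm 1 with $B=C_0\log(K+1)$ satisfies

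$$\mathbb EJ(u^\theta)\le J^*+CN\frac{\log^2(K+1)}{K}.$$

If the global optimal input $u^*$ is unique, then $\|u^\theta-u^*\|\to0$ in probability as $K\to\infty$.

(b) Suppose instead that the agents are confined, and take $B=1$. Suppose that $f_i,g_i$ and their derivatives are bounded by $M$ on $[-1,1]$, that $P_i\le M$, and that $M^{-1}I\preceq R_i\preceq MI$. Suppose also that all data can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. Fix $M,m,d,T$.

Then the algorithm has an implementation with $\mathbb EJ\le J^*+CN/K$ in which each agent's work and communication are polynomial in $K$ and $|\mathcal N_i|$. A deterministic centralized version finds $J^*$ and an input, both within cost error $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.

*Proof.* See Appendix B. ∎

**Remark 2.** Algorithm 1 transmits only candidate trajectories, never $f_i$, $g_i$, $P_i$ or $R_i$. The reports still carry information about these data, and no cryptographic or differential privacy is claimed. The output depends on $\theta$ only through $\lfloor A_KS\theta\rfloor$, so the shared seed is one integer with $O(\log K)$ digits.

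### 4.2 Agents of arbitrary dimension

The following bound concerns information only. Its controller relays models and solves high-dimensional problems.

**Theorem 3.** Let $n$ be arbitrary, $\mathcal G$ connected, $1\le K\le N$ and $\zeta>0$. There is a $K$-round controller such that, for every admissible pair $(u,x)$,

$$\mathbb EJ\le J(u)+d\,\|x\|^2\min\Big\{1,\ \frac{8(1+\ln(16N/K))}{K}\Big\}+\zeta .$$

*Proof.* We partition the agents as in [15]. For $K<4$, use singletons. Otherwise put $\varrho=\lfloor K/4\rfloor\ge K/8$, and take a maximal set of centers at pairwise distances greater than $\varrho$. Their balls of radius $\lfloor\varrho/2\rfloor$ are disjoint and have at least $\varrho/2$ vertices each. Hence there are at most $16N/K$ centers.

Draw a uniform order of the centers and an independent uniform radius $r\in\{\varrho,\dots,2\varrho-1\}$. Each agent joins the first center within distance $r$. Members of a cluster are then within distance $K$ of one another.

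Fix an edge, and rank the centers by their distance to it. Suppose the center of rank $l$ is the first to capture an endpoint and captures only one. Then $r$ equals its distance to the edge, and it precedes the $l-1$ centers ranked before it. This has probability at most $1/(\varrho l)$. Summing over $l$, the edge is cut with probability at most $8(1+\ln(16N/K))/K$.

For each cut edge, replace $\frac12\|x_i-x_j\|^2$ by the upper bound $\|x_i\|^2+\|x_j\|^2$. The modified cost separates over the clusters. All members of a cluster know its data and can select the same $\zeta/N$-minimizer. Comparing with $u$ and taking expectations proves the bound. ∎

Theorems 1 and 3 give the optimal orders.

**Theorem 4.** There are absolute constants $c,C>0$ such that, for $1\le K\le cN$,

$$\frac cK\le\mathcal R_1(N,K)\le\frac CK,$$

and, for every $n\ge2$,

$$c\min\Big\{1,\frac{\log(N/K)}K\Big\}\le\mathcal R_n(N,K)\le C\min\Big\{1,\frac{\log(N/K)}K\Big\}.$$

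**Theorem 5.** There are $c>0$ and a finite list of confined, single-input, bilinear agents in $\mathbb R^2$ for which approximating $J^*$ within $cN$ is NP-hard. This holds with $T=1$, on connected graphs with unit weights and degree at most three.

The scalar lower bound comes from the following lemma.

**Lemma 4.** Let $T=1$ and $N\ge4K+2$. On the path graph with unit weights, consider the identical confined agents

$$\dot x_i=(1-x_i^2)u_i,\qquad x_{i0}=\tanh12,\qquad R_i=1.$$

For every $K$-round controller there are weights $P_i\in[0,721]$ such that $\mathbb EJ-J^*\ge cN/K$, with $c>0$ absolute.

*Proof.* See Appendix C. ∎

The obstruction for $n\ge2$ is geometric. Two competing maneuvers on a line can be labeled "upper" and "lower" consistently across the network. In the plane, a gradual half-turn exchanges them.

Fix the integer $\kappa\ge1000$ specified in Appendix D, and take $T=1$. In $\mathbb R^n$ put

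$$e_j=\big(\cos\tfrac{j\pi}\kappa,\ \sin\tfrac{j\pi}\kappa,\ 0,\dots,0\big)',\qquad e_j^\perp=\big(-\sin\tfrac{j\pi}\kappa,\ \cos\tfrac{j\pi}\kappa,\ 0,\dots,0\big)'.$$

An *agent type* consists of dynamics, an initial state and private weights. Types $\Sigma_0,\dots,\Sigma_{\kappa-1}$ form a *switch of size* $\lambda>0$ if each $\Sigma_j$ has two properties.

- **(S1)** Its private cost has minimizers whose trajectories satisfy $\|x^{\pm}\mp\lambda e_j\|\le\lambda/\kappa$.
- **(S2)** If its private cost exceeds the minimum by less than $6\lambda^2$, then the mean $\bar x=\int_0^1x\,dt$ lies within $\lambda/\kappa$ of one of the two half-lines $\{\pm\rho e_j:\rho\ge\lambda\}$.

**Remark 3.** Suppose that inputs bounded in $L^2$ give bounded trajectories. Then (S2) can be arranged whenever the mean of every *minimizer* lies at distance strictly less than $\lambda/\kappa$ from the half-lines. Indeed, by Lemma 1, all inputs violating this strict bound exceed the minimum by some fixed positive amount. Multiplying $P$ and $R$ by a large common factor raises that amount to $6\lambda^2$ and leaves the minimizers unchanged.

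**Lemma 5.** For every switch there is $c>0$ with the following properties. The networks consist of its types, on connected graphs with unit weights and degree at most three.

(a) If $1\le K\le cN$, there is a graph on $N$ vertices on which every $K$-round controller has, for some assignment of types,

$$\mathbb EJ-J^*\ge cN\min\{1,\log(N/K)/K\}.$$

(b) Approximating $J^*$ within $cN$ is NP-hard.

*Proof.* See Appendix D. ∎

*Proof of Theorems 4 and 5.* The upper bounds follow from Theorem 1 with $B=1$ and from Theorem 3, because confined agents have $\|x\|^2\le N$. Lemma 4 gives the scalar lower bound. By Lemma 5, it remains to construct a switch from confined bilinear planar agents. For $n>2$ we append coordinates that remain zero.

Let $\Sigma_j$ be

$$\dot x=\big(\tfrac12e_je_j^{\perp\prime}-2e_j^\perp e_j'\big)x\,u,\qquad x(0)=e_j^\perp,\qquad P=\beta e_j^\perp e_j^{\perp\prime},\qquad R=\beta\nu^2 .$$

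With $\phi=\int_0^tu$, the solution is $x=\frac12\sin\phi\;e_j+\cos\phi\;e_j^\perp$. The agent is therefore confined, and

$$\frac{2F}\beta=\int_0^1(\nu^2u^2+\cos^2\phi)\,dt .$$

Raising $\phi$ linearly to $\pi/2$ in time $\nu\le1$ gives $2F/\beta\le4\nu$. So every minimizer has $\|\cos\phi\|^2\le4\nu$.

Replacing $\phi$ by $\tilde\phi=\min\{\pi/2,\int_0^t|u|\}$ increases neither term of the integrand. At a minimizer, equality forces $|\phi|=\tilde\phi$ until $\tilde\phi$ reaches $\pi/2$, and $u=0$ afterwards. Hence $\phi=\tilde\phi$ or $\phi=-\tilde\phi$, and by symmetry both are minimizers. Since $(1-\sin\tilde\phi)^2\le\cos^2\tilde\phi$, their trajectories satisfy

$$\|x^\pm\mp\tfrac12e_j\|^2\le\tfrac54\|\cos\phi\|^2\le5\nu .$$

Choose $\nu$ with $\sqrt{5\nu}<1/(2\kappa)$, and then $\beta$ as in Remark 3. This gives a switch of size $1/2$. ∎

## 5 Application to the multi-UGV system

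The vehicles of [1] are unicycles,

$$\dot r_{xi}=v_i\cos\vartheta_i,\qquad \dot r_{yi}=v_i\sin\vartheta_i,\qquad\dot\vartheta_i=\omega_i,$$

with state $(r_{xi},r_{yi},\vartheta_i)'\in\mathbb R^3$ and input $(v_i,\omega_i)'$. We give each vehicle a private lane through the origin and penalize its distance from that lane. A vehicle that starts parallel to its lane can merge forwards or in reverse. This choice is enough to produce both obstructions.

**Theorem 6.** Let $T=1$. There is a finite list of unicycle types, with a common diagonal input weight, for which the following hold on connected graphs with unit weights and degree at most three.

(a) For $1\le K\le cN$, the best worst-case expected excess per vehicle of a $K$-round controller is of order $\min\{1,\log(N/K)/K\}$.

(b) Approximating $J^*$ within $cN$ is NP-hard.

Here $c>0$ is a constant.

*Proof.* For any finite list of types, the zero input gives $J^*\le CN$. Since $|x_i(t)|\le|x_{i0}|+\|u_i\|$, an optimal trajectory has $\|x^*\|^2\le CN$. Theorem 3 gives the upper bound in (a). For the remaining claims we construct a switch.

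For type $\Sigma_j$, write the position as $Xe_j+Ye_j^\perp$ and the heading as $j\pi/\kappa+\phi$. Then

$$\dot X=v\cos\phi,\qquad\dot Y=v\sin\phi,\qquad\dot\phi=\omega .$$

Start from $(X,Y,\phi)=(0,-1,0)$. Take $P=\beta e_j^\perp e_j^{\perp\prime}$ and $R=\beta\nu^2\operatorname{diag}\{\epsilon^2,\epsilon^{-2}\}$, so that

$$\frac{2F}\beta=\int_0^1\big(\nu^2\epsilon^2v^2+\nu^2\epsilon^{-2}\omega^2+Y^2\big)dt .$$

Fix $\nu$ with $\sqrt{5\nu}\le1/(2\kappa)$, and let $\epsilon\le1$. One possible maneuver turns by $\epsilon$ in time $\nu$ and then drives onto the lane in time $\nu$. It gives $2F/\beta\le5\nu$. Every minimizer therefore satisfies

$$\|Y\|\le\frac1{2\kappa},\qquad\int_0^1|\omega|\,dt\le\bar\phi:=\epsilon\sqrt{5/\nu}.$$

Take $\epsilon$ small enough that $\bar\phi<1$.

We claim that a minimizer never changes its driving direction. Compare it with the maneuver that has $\tilde\phi=\int_0^t|\omega|$ and speed $\tilde v=|v|$ while $\tilde\phi>0$ and $\tilde Y<0$, with $\tilde v=0$ otherwise. Then

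$$\tilde Y=\min\Big\{0,\,-1+\int_0^t|v|\sin\tilde\phi\Big\},\qquad|\tilde Y|\le|Y| .$$

Optimality forces $\tilde v=|v|$ almost everywhere and $Y=\tilde Y$. In particular, $v\sin\phi=|v|\sin\tilde\phi$ almost everywhere. At almost every time $t$ with $v(t)\ne0$, it follows that $\phi(t)=\operatorname{sign}(v(t))\,\tilde\phi(t)\neq0$. So $v(t)\,\omega\ge0$ almost everywhere on $[0,t]$, and $\omega$ does not vanish identically there. Hence $v$ has a constant sign $\sigma$, as claimed.

Thus $Y$ is nondecreasing and nonpositive, $|Y(1)|\le\|Y\|\le\frac12$, and

$$\sigma X(t)=\int_0^t\cot\tilde\phi\;dY .$$

Because $\cot\tilde\phi$ is nonincreasing, we obtain

$$\sigma X(1)\ge\tfrac12\cot\bar\phi,\qquad(1+Y(t))\,\sigma X(1)\le\sigma X(t)\le\sigma X(1).$$

In particular, $\|X-X(1)\|\le|X(1)|/(2\kappa)$.

Let $\lambda$ be the least value of $|X(1)|$ over all minimizers, which is attained by Lemma 1. Decrease $\epsilon$ so that $\lambda>12\kappa$. The component of the state orthogonal to $e_j$ has norm at most $1+\pi+\bar\phi<6<\lambda/(2\kappa)$.

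A minimizer attaining $\lambda$ and its mirror image under $(v,\omega)\mapsto(-v,-\omega)$ now give (S1). The mean of every minimizer is at distance less than $\lambda/\kappa$ from the half-lines, so Remark 3 gives (S2). Lemma 5 completes the proof. ∎

## Appendix A. Proof of Theorem 1

For mixtures $\mu$ and $p\in\mathcal P$, define

$$\Phi(\mu,p)=F(\mu)+\langle p,Dw^\mu\rangle+\frac\eta2\|w^\mu\|^2,\qquad\Gamma(p)=\inf_\mu\Phi(\mu,p).$$

The two triangles associated with an edge together form the square $[-B,B]^2$. Hence

$$\|Dw\|^2\le4Bd\,\|w\|^2=K\eta\|w\|^2,\qquad\|p\|^2\le2B^2dTN\quad(p\in\mathcal P).\tag{A.1}$$

Let $\mu_i^k$ be the uniform mixture of the $S$ pairs computed by agent $i$ in round $k$. Write $w^k=w^{\mu^k}$.

**Step 1: the local solutions nearly minimize $\Phi$.** We show that

$$\Phi(\mu^k,q^k)\le\Gamma(q^k)+\delta,\qquad\delta=N\Big(\zeta+\frac{B^2dT}{KS^2}\Big).\tag{A.2}$$

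By (7), $\Phi(\cdot,q^k)$ is a sum of terms $\Phi_i$, one for each agent. Put

$$\varphi_i(\theta)=\inf_{u_i\ B\text{-admissible}}\Big\{F_i(u_i)+\int_0^T\big[\pi_i^{q^k}(t,x_i)+\eta\theta(x_i+B)\big]dt\Big\}.$$

We have $x_i+B=\int\chi_{x_i}dz$ and $\frac12w^2=\int_0^1\theta\,\mathbf 1\{w>\theta\}\,d\theta$. Sorting an arbitrary mixture by Lemma 2 therefore gives $\Phi_i\ge\int_0^1\varphi_i\,d\theta$.

Conversely, the sum of any $l$ of the numbers $\theta_s$ is at least $l^2/(2S)$. So, pointwise,

$$\tfrac12(w_i^k)^2\le\frac1S\sum_s\theta_s\chi_{x^k_{i,s}},$$

and consequently $\Phi_i(\mu_i^k)\le\frac1S\sum_s\varphi_i(\theta_s)+\zeta$.

The function $\varphi_i$ is concave, with slopes in $[0,2BT\eta]$. On an interval of length $1/S$, the midpoint rule overestimates its integral by at most the decrease of the slope divided by $8S^2$. The total error is at most $BT\eta/(4S^2)=B^2dT/(KS^2)$. This proves (A.2).

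**Step 2: an affine model of $\Gamma$.** Let $\nu$ be any family of mixtures, and put $\Delta=w^\nu-w^k$. Applying (A.2) to the mixture $\frac12(\mu^k+\nu)$ gives

$$\Phi(\nu,q^k)\ge\Phi(\mu^k,q^k)-2\delta+\frac\eta4\|\Delta\|^2 .$$

By (A.1), $\langle p-q^k,D\Delta\rangle\ge-\frac\eta4\|\Delta\|^2-K\|p-q^k\|^2$. Adding these inequalities and minimizing over $\nu$ yields

$$\Gamma(p)\ge\Phi(\mu^k,p)-K\|p-q^k\|^2-2\delta .$$

The accuracy of the reports, (7) and the Lipschitz bound on the prices give $|\langle p,D(\hat w^k-w^k)\rangle|\le N\zeta$. Define the affine function

$$\ell^k(p)=F(\mu^k)+\frac\eta2\|w^k\|^2+\langle p,D\hat w^k\rangle+N\zeta ,$$

and set $\delta_1=2\delta+2N\zeta$. Then, for all $p\in\mathcal P$,

$$\Gamma(p)\le\Phi(\mu^k,p)\le\ell^k(p)\le\Gamma(p)+K\|p-q^k\|^2+\delta_1.\tag{A.3}$$

**Step 3: acceleration.** Put $\Psi_k(p)=\sum_{l\le k}l\,\ell^l(p)-2K\|p\|^2$. By (11), $v^k$ maximizes $\Psi_k$ over $\mathcal P$. We claim that

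$$\Psi_k(v^k)\le A_k\Gamma(p^k)+\delta_1\sum_{l\le k}A_l.\tag{A.4}$$

This holds for $k=0$. Assume it for $k-1$. Strong concavity of $\Psi_{k-1}$ and the bound $\Gamma\le\ell^k$ give

$$\begin{aligned}\Psi_k(v^k)&\le\Psi_{k-1}(v^{k-1})-2K\|v^k-v^{k-1}\|^2+k\,\ell^k(v^k)\\&\le A_k\,\ell^k(p^k)-2K\|v^k-v^{k-1}\|^2+\delta_1\sum_{l<k}A_l .\end{aligned}$$

Since $p^k-q^k=k(v^k-v^{k-1})/A_k$ and $k^2\le2A_k$, the last inequality in (A.3) proves (A.4).

**Step 4: sorting.** The algorithm sorts the mixture $\bar\mu=\sum_kk\mu^k/A_K$. For every $p\in\mathcal P$, (A.1), (A.3) and (A.4) give

$$F(\bar\mu)+\langle p,Dw^{\bar\mu}\rangle\le\frac{\Psi_K(v^K)+2K\|p\|^2}{A_K}\le\Gamma(p^K)+K\delta_1+\frac{8B^2dTN}K .$$

Maximize over $p$ and apply (8). Since $S^2\ge K$, we obtain

$$\mathbb EJ(u^\theta)\le\Gamma(p^K)+N\Big(\frac{10B^2dT}K+4K\zeta\Big).$$

Finally, $\frac\eta2\|w\|^2\le4B^2dTN/K$ for every profile, so $\Gamma(p)\le\sum_iV_i^{p,0}+4B^2dTN/K$. Lemma 3 and (7) give $\sum_iV_i^{p,0}\le J_B^*$. This proves (12). Taking $\zeta=K^{-2}$ and $K\to\infty$ proves (13). ∎

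## Appendix B. Proof of Theorem 2

**Part (a).** Inputs bounded in $L^2$ give bounded trajectories. By Lemma 1, an optimal pair $(u^*,x^*)$ exists. We prove that

$$J_B^*\le J^*+CNe^{-B/C}\qquad(B\ge C).\tag{B.1}$$

Together with (12), this gives the stated rate.

For $h\ge M+MT$, let $z_i$ be the zero-input trajectory of agent $i$ started at $h$. Then $|z_i-h|\le MT$, and so $z_i\ge M$.

Take any admissible pair $(u,x)$. Put $y_i=(x_i-z_i)_+$ and $s_i=\max_ty_i$. Switching the input off on $\{y_i>0\}$ produces the trajectory $\min\{x_i,z_i\}=x_i-y_i$. We estimate the resulting change of cost term by term.

- The terms containing $P_i$ do not increase, because $z_i\ge0$.
- Let $E_i$ be the input cost saved. The Cauchy–Schwarz inequality gives $s_i\le2MT+M\sqrt{2TE_i}$.
- Let $\Delta$ denote the difference across an edge. Since $\Delta(x-z)\,\Delta y\ge(\Delta y)^2$,
$$\tfrac12(\Delta x-\Delta y)^2-\tfrac12(\Delta x)^2\le-\Delta z\,\Delta y\le2MT(y_i+y_j).$$

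Hence the cost changes by at most $\sum_i\psi(s_i)$, where

$$\psi(s)=2MT^2d\,s-\frac{(s-2MT)_+^2}{2M^2T}.$$

We have $\psi(0)=0$. There are $c_1,c_2>0$, depending only on $M,d,T$, such that $\psi\le c_1$ on $[0,\infty)$ and $\psi\le-c_1$ on $(c_2,\infty)$.

Apply this to $x^*$. Optimality gives $\sum_i\psi(s_i)\ge0$, so

$$2\,\#\{i:s_i>c_2\}\le\#\{i:s_i>0\}.$$

With $N(h)=\#\{i:\max_tx_i^*>h\}$, it follows that $2N(h+MT+c_2)\le N(h-MT)$. Therefore $N(h)\le CNe^{-h/C}$. The truncation of $x^*$ costs at most $c_1N(h-MT)$.

The same argument applies to the lower barriers started at $-h$. The upper truncation does not alter the excursions below these barriers, so the two errors add. The resulting trajectory lies in $[-h-MT,h+MT]$. This proves (B.1).

Now suppose that $u^*$ is unique. By Lemma 1, any minimizing sequence converges weakly to $u^*$, with uniform convergence of the states. Its input costs then converge as well, so the convergence is strong in $L^2$. Thus, for every $\varepsilon>0$, there is $\gamma>0$ such that $J(u)<J^*+\gamma$ implies $\|u-u^*\|<\varepsilon$. Markov's inequality completes the proof of (a).

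**Part (b).** The running state cost in (9) is Lipschitz in $x$, uniformly in $N$ and $K$. Comparison with the zero input shows that its minimizers satisfy $\|u_i\|\le C$.

Divide $[0,T]$ into slots of length $\tau$. Consider the Euler scheme with states rounded to a mesh of size $\tau^2$ in $[-1,1]$. Its inputs lie on a mesh of size $\tau$ and have norm at most $C/\sqrt\tau$.

For an input with $\|u_i\|\le C$, feed the scheme the rounded slot averages. By Jensen's inequality, this increases the input cost by at most $C\tau$. Let $b_l$ be the integral of $1+|u_i|$ over slot $l$. The state errors at the nodes satisfy

$$e_{l+1}\le(1+Cb_l)e_l+Cb_l^2+C\tau^2 .$$

Here $\sum_lb_l\le C$, $\sum_lb_l^2\le C\tau$ and $\max_lb_l\le C\sqrt\tau$. So the step function produced by the scheme is uniformly within $C\sqrt\tau$ of the true trajectory.

A minimizer of the discrete problem also has $\|u_i\|\le C$, and the same estimate applies to it. Finite dynamic programming therefore returns an input and a report, both with error $O(\sqrt\tau)$. It suffices to take $1/\tau$ polynomial in $K$.

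All agents use the same grid. The functions in (10) and (11) are then constant on polynomially many cells and have rational values of polynomial length. The prices (6) are piecewise quadratic in $x$.

To avoid computing exact crossing times in (4), each agent sorts its reports instead. By (5), the result $y_i^\theta$ is uniformly within $\zeta/(2dT)$ of $x_i^\theta$. The agent then finds, by the same dynamic program, a $\zeta$-minimizer $\tilde u_i$ of

$$F_i(u_i)+2d\int_0^T|x_i-y_i^\theta|\,dt .$$

On paths with values in $[-1,1]$, the coupling $\mathcal C$ is $2d$-Lipschitz in each $x_i$ for the $L^1$ norm. Hence $J(\tilde u)\le J(u^\theta)+3N\zeta$, and (12) gives $\mathbb EJ(\tilde u)\le J^*+CN/K$.

For the centralized version, take $K=\lceil CN/\varepsilon\rceil$. Evaluate the $A_KS$ possible outputs with the Euler scheme, and keep the best. ∎

## Appendix C. Proof of Lemma 4

**Step 1: two competing minimizers.** The trajectory of an agent is $x=\tanh(12+\int_0^tu)$. Put

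$$F_b=\tfrac12\|u\|^2+\tfrac b2\|x\|^2,\qquad r_1=\tanh3,\qquad r_2=\tanh6 ,$$

and note that $r_1^2>0.99$. Call an input *low* if $\|x\|\le r_1$, *high* if $\|x\|\ge r_2$, and *intermediate* otherwise. If $\|x\|\le r_2$, then $\int_0^tu\le-6$ for some $t$, and so $\frac12\|u\|^2\ge18$.

Let $F_-(b)$ and $F_+(b)$ be the minima of $F_b$ over low and high inputs. They are attained, by Lemma 1, and they are continuous in $b$. At $b=0$ we have $F_+=0<F_-$.

The input equal to $-24$ on $[0,\frac12]$ and to zero afterwards has $\|x\|^2\le\frac12$. It shows that $F_-(720)\le324<356<F_+(720)$. Hence $F_-(b^*)=F_+(b^*)=:F^*$ for some $b^*\in(0,720)$.

Comparison with the zero input gives $18\le F^*\le b^*/2$. Every intermediate input satisfies

$$F_{b^*}\ge18+0.99\,\frac{b^*}2\ge F^*+1 .$$

So $F^*$ is the minimum of $F_{b^*}$, and it is attained by both a low and a high input.

**Step 2: three instances.** Mark off $N_b=\lfloor N/\ell\rfloor$ consecutive blocks of $\ell=4K+2$ agents. Put $\gamma=\frac12(r_2-r_1)^2$ and $h=\gamma/(8\ell)$. We take $P_i=b^*+2h\tau_i$ with $\tau_i\in\{-1,0,1\}$, so that $F_i=F_{b^*}+h\tau_i\|x_i\|^2$.

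Call a block *mixed* if its agents are neither all low nor all high. A mixed block contains an intermediate agent, or an edge between a low and a high agent. Such an edge costs at least $\gamma$.

*First instance: $\tau_i\equiv1$.* Here $J^*=N\min F_i$, and $\min F_i\le F^*+hr_1^2$. A high agent exceeds this minimum by at least $h(r_2^2-r_1^2)$, and an intermediate agent exceeds it by at least $1$. Every block that is not entirely low therefore contributes at least

$$c_1=\gamma(r_2^2-r_1^2)/8$$

to $J-J^*$.

*Second instance: $\tau_i\equiv-1$.* In the same way, every block that is not entirely high contributes at least $c_1$.

*Third instance.* Set $\tau_i=1$ on the first half of each block, $\tau_i=-1$ on the second half, and $\tau_i=0$ on the remaining agents. A common minimizer of $F_{b^*}$ gives $J^*\le NF^*$. Every input satisfies

$$J\ge NF^*+\gamma\,\#\{\text{mixed blocks}\}-\gamma N_b/16.\tag{C.1}$$

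Suppose that a controller has expected excess at most $c_1N_b/4$ in each of the first two instances. In the third instance, the central agent of a first half has the same information as in the first instance. The expected number of these agents that are not low is therefore at most $N_b/4$. Likewise, the expected number of central agents of second halves that are not high is at most $N_b/4$.

So the expected number of mixed blocks is at least $N_b/2$. By (C.1), the expected excess in the third instance is at least $7\gamma N_b/16$. In all cases, one of the three instances has expected excess at least $c_1N_b/4\ge cN/K$. ∎

## Appendix D. Proof of Lemma 5

We use two published results.

- For every sufficiently large even $N_H$, there is a cubic graph on $N_H$ vertices with girth at least $\frac12\log_2N_H$. This follows from the Erdős–Sachs theorem [17, Chapter III]. The graph can be taken connected. If edges $\{a,b\}$ and $\{\tilde a,\tilde b\}$ lie on cycles in different components, replacing them by $\{a,\tilde a\}$ and $\{b,\tilde b\}$ joins the components without decreasing the girth.
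- There is $\gamma_0>0$ such that approximating the maximum cut of a cubic graph with $E$ edges within $\gamma_0E$ is NP-hard [18]. By treating components separately, we may restrict this to connected graphs.

Fix an integer $\kappa\ge\max\{1000,20/\gamma_0\}$.

**Step 1: encoding signs by half-turns.** Let $H$ be a connected cubic graph with $N_H$ vertices and $E=3N_H/2$ edges. Give each edge $e$ a sign $\tau_e\in\{\pm1\}$. Form $\mathcal G$ by replacing each edge $e=\{a,b\}$ with a path $0,1,\dots,L_e$ from $a$ to $b$, where $L_e>\kappa$.

If $\tau_e=-1$, agent $j$ of this path has type $\Sigma_j$ for $0<j<\kappa$. All other agents have type $\Sigma_0$. Along the path define the directions

$$\hat e_j=\begin{cases}e_0,&\tau_e=1,\\ e_{\min\{j,\kappa\}},&\tau_e=-1.\end{cases}$$

Thus $\hat e_0=e_0$ and $\hat e_{L_e}=\tau_ee_0$. Consecutive directions differ by an angle of at most $\pi/\kappa$.

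Given signs $\sigma_a$ on the vertices of $H$, call $e=\{a,b\}$ *violated* if $\sigma_a\sigma_b\ne\tau_e$. Let $U(\sigma,\tau)$ be the number of violated edges. For an input $u$, let $\sigma_a(u)$ be the sign of $e_0'\bar x_a$, with zero counted as positive. With $J_0=\sum_i\min F_i$, we claim that

$$J(u)-J_0\ge2\lambda^2(1-4/\kappa)\,U(\sigma(u),\tau),\tag{D.1}$$

$$J^*-J_0\le2\lambda^2\Big(\min_\sigma U(\sigma,\tau)+\frac{10E}\kappa\Big).\tag{D.2}$$

To prove (D.1), consider the path of a violated edge. Suppose first that one of its agents exceeds its minimal private cost by at least $6\lambda^2$. Each agent lies on at most three paths, so we may charge $2\lambda^2$ to this path.

Otherwise, by (S2), each mean $\bar x_j$ is within $\lambda/\kappa$ of a half-line $\{\varsigma_j\rho\hat e_j:\rho\ge\lambda\}$ with $\varsigma_j=\pm1$. At the ends, $\varsigma_0=\sigma_a$ and $\varsigma_{L_e}=\tau_e\sigma_b\ne\sigma_a$. So $\varsigma_j\ne\varsigma_{j+1}$ for some $j$. Projecting onto the bisector of $\hat e_j$ and $\hat e_{j+1}$ gives

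$$\|x_j-x_{j+1}\|\ge|\bar x_j-\bar x_{j+1}|\ge2\lambda\Big(\cos\frac\pi{2\kappa}-\frac1\kappa\Big)\ge2\lambda\Big(1-\frac2\kappa\Big).$$

This link costs at least $2\lambda^2(1-4/\kappa)$, which proves (D.1).

To prove (D.2), fix $\sigma$ and use the minimizers from (S1). Each vertex $a$ of $H$ uses the minimizer near $\sigma_a\lambda e_0$. Each interior agent $j$ of a path starting at $a$ uses the minimizer near $\sigma_a\lambda\hat e_j$.

Neighbors of type $\Sigma_0$ that use the same minimizer have identical trajectories. The $\kappa$ links of a half-turn cost at most

$$\frac\kappa2\Big(\frac{(\pi+2)\lambda}\kappa\Big)^2\le2\lambda^2\cdot\frac7\kappa$$

in total. The last link of a path costs nothing if $e$ is not violated, and at most $2\lambda^2(1+3/\kappa)$ if it is. This proves (D.2).

**Step 2: computational hardness.** Take $\tau_e\equiv-1$ and $L_e\equiv\kappa+1$. Then $\min_\sigma U=E-\operatorname{maxcut}(H)$. By (D.1) and (D.2),

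$$\Big|\frac{J^*-J_0}{2\lambda^2}-\big(E-\operatorname{maxcut}(H)\big)\Big|\le\frac{10E}\kappa\le\frac{\gamma_0E}2 .$$

We have $N\le(\kappa+1)E$. The finitely many constants $\min F_i$ and $\lambda$ are needed only to a fixed precision. For small $c$, an approximation of $J^*$ within $cN$ therefore gives the maximum cut within $\gamma_0E$. This proves (b).

**Step 3: communication.** Put $\Lambda=\log_2(N/K)$, which we may assume exceeds a large constant. Let

$$L=\max\{\kappa+1,\lceil10K/\Lambda\rceil\},$$

and let $N_H$ be the largest even integer not exceeding $2N/(3L)$. Since $L\le2\kappa K$, we have

$$N_H\ge\frac N{2L}\ge\frac{2^\Lambda}{4\kappa}.$$

We can therefore choose $H$ with girth greater than $\Lambda/5+3\ge2K/L+3$. Give all paths length $L$, and then lengthen one of them so that $\mathcal G$ has exactly $N$ vertices. The graph $\mathcal G$ does not depend on $\tau$.

Fix a $K$-round controller, and compare two distributions of $\tau$.

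- In the *uniform* distribution, the edge signs are independent and fair.
- In the *planted* distribution, $\tau_{\{a,b\}}=s_as_b$, where the vertex signs $s_a$ are independent and fair.

For a given seed, whether $\sigma(u)$ violates $e$ depends only on the signs of the edges of $H$ that have an endpoint within distance $K/L$ of $e$. By the girth bound, these edges form a tree. On a tree, the planted signs are also independent and fair. Consequently, $\mathbb E\,U(\sigma(u),\tau)$ is the same under both distributions.

Under the uniform distribution, a fixed $\sigma$ violates at most $E/25$ edges with probability at most $2^{-3E/4}$. This is the entropy bound for binomial tails, since the binary entropy of $1/25$ is less than $1/4$. There are $2^{2E/3}$ choices of $\sigma$. Hence $\min_\sigma U>E/25$ with probability at least $1-2^{-E/12}\ge\frac12$. It follows that $\mathbb E\,U(\sigma(u),\tau)\ge E/50$ under both distributions.

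Under the planted distribution, $\min_\sigma U=0$. Averaging (D.1) and (D.2) over that distribution and over the seed gives

$$\mathbb E(J-J^*)\ge2\lambda^2E\Big(\frac{1-4/\kappa}{50}-\frac{10}\kappa\Big)\ge\frac{\lambda^2E}{100}\ge\frac{cN}L .$$

Some fixed planted $\tau$ achieves at least this average. Since $1/L\ge c\min\{1,\Lambda/K\}$, this proves (a). ∎
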